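# Pricing Out the Jammer: Spectral Zeros and Deterrence in an LQG Game with Controlled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how expensive jamming must be before it stops paying in the zero-sum LQG game of Huang, Xiong and Zhu. We treat stable time-invariant plants with nonsingular innovations, with the defender moving first. If the spectral density of the measurements is nonsingular at every frequency, one finite price deters the attacker at all horizons. Suppose instead that the density has a zero, that observations are worth their price, and that errors in the zero directions hurt the defender. Then no price deters the attacker, although a total blackout does only bounded damage per stage.

Under these conditions we obtain two-sided rates. They match, in particular, for one output with a single zero frequency of order $2d$. The worst loss from jamming a small fraction $\varepsilon$ of the stages is then asymptotic to $(2d-1)\kappa\,\varepsilon\log(1/\varepsilon)$, where $\kappa$ is an explicit constant of the physical-layer game. The attacker's long-run gain decays exponentially in the price, at rate $1/((2d-1)\kappa)$. If observations remain uniformly worth their price under added sensor noise of small variance $\sigma$, the deterring price is asymptotic to $(1-\frac1{2d})\kappa\log(1/\sigma)$.

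## I. Introduction

When a feedback loop is closed over a wireless link, an adversary can act on the plant and on the link together. A common defense is to make jamming costly, and the designer needs to know what cost is enough. Huang, Xiong and Zhu [1] model this situation as an LQG game in which the defender pays to observe and the attacker pays to jam. In one experiment they use a very high jamming price to make a 30-stage game resemble an optimal control problem. They do not ask whether one price works for all horizons. For a stable plant one expects that it does, since the error covariance stays bounded even if every measurement is lost.

Earlier work on attack scheduling supports this expectation. When the sensor transmits its own state estimate, consecutive jamming maximizes the average error [2], [3]. Work on lost raw measurements, beginning with [4], centers on stability thresholds for unstable plants. Riccati convergence with zeros on the unit circle is treated in [5], without losses.

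The closest results come from prediction theory. Nakazi [6], Pourahmadi and Bondon computed the effect of finitely many missing values on a scalar series; see Kasahara, Pourahmadi and Inoue [7]. The formula for one missing value [7, (3.16)] already implies that the accumulated output prediction loss can diverge. The ratio of prediction error to interpolation error, which appears below, is known from erasure entropy [8], [9]. These works do not give the worst loss over patterns of positive density, nor do they treat a game or an indefinite error weight.

Our contribution is to show that deterrence depends on the zeros of the measurement spectrum. Without such zeros, a finite price works for every error weight and observation price (Theorem 1). With them, rare evenly spaced jams do unboundedly more damage per jam than a block, provided errors in the zero directions hurt the defender (Theorem 2). If observations are also worth their price, the attacker profits at every jamming price (Theorem 3). If this holds uniformly under small added noise, the deterring price has the order of the log-ratio of prediction error to interpolation error (Theorem 4). The leading constants are exact when there is one zero frequency with a one-dimensional kernel.

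Section II formulates the problem. Section III states and proves the results. Section IV solves an example in closed form.

## II. Problem Formulation

We use the time-invariant version of the model in [1]:
$$
x_{n+1}=Ax_n+B^du^d_n+B^au^a_n+Cw_n,\qquad \tilde y_n=Dx_n+Ev_n,\qquad 0\le n<N. \tag{1}
$$
Here $x_n\in\mathbb R^q$, the noises are independent, white and Gaussian, and $A$ has spectral radius less than one. The sensor noise may be singular or absent.

***Information:*** At each stage the defender first decides whether to request a measurement, $i^d_n\in\{0,1\}$. The attacker then decides whether to jam, $i^a_n\in\{0,1\}$. If the measurement is requested and not jammed, the stage is *delivered* and both players see $\tilde y_n$. Otherwise it is *missed*. Past decisions and controls are public.

Public controls do not affect estimation errors, so we may compute covariances from the stationary zero-input process. Let $f(\omega)=\sum_k\mathbb E[\tilde y_k\tilde y_0']e^{-ik\omega}$ be its spectral density, and put
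$$
\begin{gathered}
P^-=\operatorname{Cov}(x_0\mid \tilde y_n,\,n<0),\\
\Sigma_{\rm pred}=\operatorname{Cov}(\tilde y_0\mid \tilde y_n,\,n<0),\qquad
\Sigma_{\rm int}=\operatorname{Cov}(\tilde y_0\mid \tilde y_n,\,n\ne0).
\end{gathered}
$$
We assume that $\Sigma_{\rm pred}\succ0$ and that the Gaussian initial state has covariance $P^-$. A *spectral zero* is a frequency $\omega$ with $\det f(\omega)=0$.

***Objectives:*** The defender minimizes, and the attacker maximizes,
$$
\mathbb E\Big[\sum_{n<N}\big(x_n'Qx_n+{u^d_n}'R^du^d_n-{u^a_n}'R^au^a_n+o^di^d_n-o^ai^a_n\big)+x_N'Lx_N\Big], \tag{2}
$$
where $Q\succeq0$, $R^d,R^a\succ0$ and $o^d,o^a\ge0$. Write $B=[B^d\ B^a]$ and $M=\operatorname{diag}(R^d,-R^a)+B'LB$. We assume that $L\succeq0$ satisfies $R^a\succ{B^a}'LB^a$ and the stationary Riccati equation
$$
L=Q+A'LA-\varphi,\qquad \varphi=A'LBM^{-1}B'LA. \tag{3}
$$

By [1, Theorems 1 and 2], the equilibrium controls are linear in the common estimate. Up to a constant, what remains is a deterministic sequential game with stage payoff $\operatorname{Tr}\varphi P_n+o^di^d_n-o^ai^a_n$, where $P_n$ is the posterior error covariance. The weight $\varphi$ may be indefinite, because measurements also guide the physical attack.

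Let $S$ be the set of missed stages, and let $\bar P$ be the posterior covariance when no stage is missed. The *loss* on an interval $I$ is
$$
\mathcal L_I(S)=\sum_{n\in I}\operatorname{Tr}\varphi(P_n-\bar P). \tag{4}
$$
We omit $I$ when it is the whole horizon. Jamming without a request never helps the attacker. Thus $S$ is the disjoint union of the unrequested stages $S^d$ and the jammed stages $S^a$. After subtracting a constant, the payoff is
$$
\mathcal L(S)-o^d|S^d|-o^a|S^a|. \tag{5}
$$

## III. Theoretical Results

Let $V_N(o^a)$ be the value of (5), and let $V_N(\infty)$ be its value when jamming is forbidden.

**Definition 1.** The *gain from jamming* and the *deterrence price* are
$$
\Gamma(o^a)=\limsup_{N\to\infty}\frac{V_N(o^a)-V_N(\infty)}N,\qquad o^*=\inf\{o^a\ge0:\Gamma(o^a)=0\}.
$$

The function $\Gamma$ is nonnegative and nonincreasing. Our lower bounds also hold with $\liminf$.

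To cover nearly noise-free sensors, we allow $\sigma\,\mathrm{Id}$ to be added to the sensor noise covariance, with $0\le\sigma\le1$. Theorems 1–3 concern the given plant, so $\sigma=0$ there. The letter $c$ denotes positive constants that may change from line to line. They depend on the plant, the weight and any stated tolerance $\delta$, but not on $N$, $S$, $\sigma$ or the prices.

### A. Covariance Dynamics and Spectral Zeros

For each $\sigma$, rescale the output so that $\Sigma_{\rm pred}=\mathrm{Id}$, and put
$$
K=P^-D',\qquad G=AK,\qquad F=A-GD.
$$
The matrices $D,K,G,F$ are bounded in $\sigma$ and continuous at $\sigma=0$. Indeed, $P^-$ is bounded and nondecreasing in $\sigma$, and the error of any fixed predictor using finitely many samples is continuous in $\sigma$.

The steady-state predictor $\xi_n$ satisfies $\tilde y_n=D\xi_n+e_n$ and $\xi_{n+1}=A(\xi_n+Ke_n)$, where $e_n$ is unit white noise. The steady-state estimate is $\xi_n+Ke_n=(\mathrm{Id}-KD)\xi_n+K\tilde y_n$. Let $X_n$ be the covariance of $\xi_n$ given the data delivered before stage $n$. The prior covariance of $x_n$ is then $P^-+X_n$.

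Write $X^\circ=X(\mathrm{Id}+D'DX)^{-1}$. We have $X_0=0$, and Gaussian conditioning gives
$$
\begin{aligned}
n\notin S:&\quad P_n-\bar P=(\mathrm{Id}-KD)X_n^\circ(\mathrm{Id}-KD)', & X_{n+1}&=FX_n^\circ F',\\
n\in S:&\quad P_n-\bar P=X_n+KK', & X_{n+1}&=AX_nA'+GG'.
\end{aligned}\tag{6}
$$
Stability of $A$ gives $0\preceq X_n\preceq c\,\mathrm{Id}$. In particular, the loss of a single stage is bounded.

On delivered stages, $X_n$ follows the Kalman recursion for a noiseless state with transition $F$, observed through $D$ in unit noise. Put $O_t=\sum_{j<t}F'^jD'DF^j$. If stages $m,\dots,m+t-1$ are delivered, then
$$
X_{m+t}=F^tX_m(\mathrm{Id}+O_tX_m)^{-1}F'^t,\qquad
\prod_{n=m}^{m+t-1}\det(\mathrm{Id}+DX_nD')=\det(\mathrm{Id}+O_tX_m). \tag{7}
$$

We use the standard fact that the innovations model is minimum phase [10]. That is, $\Psi(z)=\mathrm{Id}+D(z\,\mathrm{Id}-A)^{-1}G$ satisfies $f=\Psi\Psi^*$ on the unit circle and is invertible for $|z|>1$. Since
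$$
\det\Psi(z)=\det(z\,\mathrm{Id}-F)/\det(z\,\mathrm{Id}-A),
$$
all eigenvalues of $F$ lie in the closed unit disc. Those on the circle correspond to the spectral zeros.

Define $\Lambda(\ell)=\log\det(\mathrm{Id}+G'O_\ell G)$ and $\Lambda=\lim_{\ell}\Lambda(\ell)$. The coefficients of $\Psi^{-1}$ are $\mathrm{Id}$ and $-DF^jG$, $j\ge0$. If there is a spectral zero, they are not square summable, so $\Lambda=\infty$. Otherwise, Parseval's identity and the Kolmogorov–Masani formula $\Sigma_{\rm int}^{-1}=\frac1{2\pi}\int_{-\pi}^{\pi} f^{-1}d\omega$ [11] give
$$
\Lambda=\log\frac{\det\Sigma_{\rm pred}}{\det\Sigma_{\rm int}}<\infty. \tag{8}
$$

The rates below involve an exponent $\nu$ and weights $\kappa_\pm$, all defined at $\sigma=0$.

For $0\le\gamma<1$, let $O^\gamma=\sum_{j\ge0}\gamma^jF'^jD'DF^j$. The function $\det(\mathrm{Id}+G'O^\gamma G)$ is rational in $\gamma$ and at least one. Let $\nu$ be the order of its pole at $\gamma=1$, so that
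$$
\log\det(\mathrm{Id}+G'O^\gamma G)=\nu\log\frac1{1-\gamma}+O(1). \tag{9}
$$
Thus $\nu\ge1$ exactly when there is a spectral zero. For large $\ell$ and $\gamma=1-(\log\ell)^2/\ell$, we have $O^\gamma\preceq O_\ell+c\,\mathrm{Id}$, because $\|F^j\|$ grows at most polynomially. Hence
$$
\Lambda(\ell)\ge(\nu-o(1))\log\ell. \tag{10}
$$

For a single output, let $2d$ be the highest order of a zero of $f$. By Parseval's identity, the determinant in (9) is comparable to $\int|\Psi(\gamma^{-1/2}e^{i\omega})|^{-2}d\omega\asymp(1-\gamma)^{1-2d}$. Therefore $\nu=2d-1$.

When there is a spectral zero, let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of
$$
\frac{u^*(\mathrm{Id}-KD)'\varphi(\mathrm{Id}-KD)u}{|Du|^2} \tag{11}
$$
over the eigenvectors $u$ of $F$ whose eigenvalues have modulus one. Here $Du\neq0$, since otherwise $A$ would have the same eigenvalue. For the weight (3), the numerator equals $u^*LBM^{-1}B'Lu$.

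**Remark 1.** Suppose that the only spectral zeros are $\pm\omega_0$ and that $\ker f(\omega_0)$ is one-dimensional. The map $u\mapsto Du$ embeds the eigenspace of $e^{i\omega_0}$ in $\ker\Psi(e^{i\omega_0})$. Hence $u$ is unique up to scaling and conjugation, and $\kappa_-=\kappa_+=:\kappa$. In this case the two-sided bounds below have matching leading constants.

### B. The Loss of an Arbitrary Pattern

We first bound the recovery after a miss, uniformly in the past.

**Proposition 1.** *If stages $m,\dots,m+t-1$ are delivered, then $\|X_{m+t}\|\le c/(t+1)$.*

*Proof.* We may assume $t\ge q$. By (7) and monotonicity in $X_m$, it suffices to show that $|F^tv|^2\le\frac ct(|v|^2+v'O_tv)$ for every vector $v$.

The vectors $z_j=F^jv$ satisfy $z_{j+1}=Az_j-GDz_j$. Stability of $A$ and Young's convolution inequality give
$$
\sum_{j<t}|z_j|^2\le c\Big(|v|^2+\sum_{j<t}|Dz_j|^2\Big)=c\,(|v|^2+v'O_tv).
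$$

We now multiply averaging filters, a device used in [12]. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $F$, put $k=\lfloor t/q\rfloor$, and define
$$
p(z)=z^{t-qk}\prod_{i=1}^q\Big(z^k-\frac1k\sum_{j=1}^k\lambda_i^jz^{k-j}\Big)=z^t-\sum_{j<t}h_jz^j.
$$
The $i$th factor vanishes at $\lambda_i$, so $p(F)=0$ by the Cayley–Hamilton theorem. The coefficients of each average have $\ell^1$ norm at most $1$ and $\ell^2$ norm at most $k^{-1/2}$. Expanding the product gives $\|h\|_2\le2^qk^{-1/2}$. Thus
$$
|z_t|^2=\Big|\sum_{j<t}h_jz_j\Big|^2\le\frac{4^q}k\sum_{j<t}|z_j|^2.\qquad\blacksquare
$$

Next we compare the loss with the log-determinant
$$
\mathcal I_I(S)=\sum_{n\in I\setminus S}\log\det(\mathrm{Id}+DX_nD').
$$

**Proposition 2.** *Suppose there is a spectral zero at $\sigma=0$. Let $\varphi$ be any symmetric weight, and let $\delta>0$. For all sufficiently small $\sigma\ge0$, every $S$, and every interval $I$ of delivered stages,*
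$$
(\kappa_--\delta)\,\mathcal I_I(S)-c\le\mathcal L_I(S)\le(\kappa_++\delta)\,\mathcal I_I(S)+c.
$$

*Proof.* Put $\Theta=(\mathrm{Id}-KD)'\varphi(\mathrm{Id}-KD)-(\kappa_--\delta)D'D$. We claim that at $\sigma=0$ some symmetric $Y$ satisfies
$$
\Theta+F'YF-Y\succ0.
$$
The argument is a standard semidefinite alternative; compare [13]. If no such $Y$ exists, separation from the positive definite cone gives a nonzero $Z\succeq0$ with $FZF'=Z$ and $\operatorname{Tr}\Theta Z\le0$.

Write $Z=WW'$ with $W$ of full column rank. Then $FW=W\Omega$ for an orthogonal matrix $\Omega$. Diagonalizing $\Omega$ unitarily gives $Z=\sum_iu_iu_i^*$, where each $u_i$ is an eigenvector of $F$ with an eigenvalue of modulus one. By (11), each $u_i^*\Theta u_i$ is positive. This contradiction proves the claim.

By continuity, the same $Y$ works for small $\sigma$. For $n\in I$, (6) then gives
$$
\operatorname{Tr}\Theta X_n^\circ\ge\operatorname{Tr}Y(X_n^\circ-X_{n+1})=\operatorname{Tr}Y(X_n-X_{n+1})+O(\|X_n\|^2).
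$$
Also, $\operatorname{Tr}DX_n^\circ D'=\log\det(\mathrm{Id}+DX_nD')+O(\|X_n\|^2)$. Sum over $I$. The terms in $Y$ telescope, and the errors have bounded sum by Proposition 1. This proves the lower bound. Replacing $\varphi$ by $-\varphi$ proves the upper bound. $\blacksquare$

**Proposition 3.** *The following hold.*

*(a) For disjoint $S$ and $J$, $\mathcal I(S\cup J)\le\mathcal I(S)+\mathcal I(J)$. If $\Lambda<\infty$, then $\mathcal I(S)\le\Lambda|S|$.*

*(b) For $\sigma=0$ and $S\neq\varnothing$, $\mathcal I(S)\le|S|\big(\nu\log(N/|S|)+c\big)$.*

*(c) If $I$ consists of $\ell$ delivered stages immediately following a miss, then $\mathcal I_I(S)\ge\Lambda(\ell)$.*

*Proof.* (a) Let $\mathbf R$ be the covariance of $(\tilde y_0,\dots,\tilde y_{N-1})$ under zero input and the given prior. Its innovations have identity covariance, so $\det\mathbf R=1$. The innovations of the delivered subsequence have covariances $\mathrm{Id}+DX_nD'$. Jacobi's identity for complementary minors therefore gives
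$$
\mathcal I(S)=\log\det\mathbf R_{S^c,S^c}=\log\det(\mathbf R^{-1})_{S,S}.
$$
This is the determinant form of the duality used in [7]. Fischer's inequality gives subadditivity. By (6) and (7), $\mathcal I(\{s\})=\Lambda(N-s-1)\le\Lambda$.

(b) Put $U(X)=\log\det(\mathrm{Id}+O^\gamma X)$. This function is nonnegative, monotone and subadditive on positive semidefinite matrices. Since $O^\gamma=D'D+\gamma F'O^\gamma F$,
$$
\mathrm{Id}+O^\gamma X=(\mathrm{Id}+\gamma F'O^\gamma FX^\circ)(\mathrm{Id}+D'DX).
$$
Taking determinants gives, for every $X\succeq0$,
$$
\log\det(\mathrm{Id}+DXD')+U(FX^\circ F')\le U(X)+q\log(1/\gamma). \tag{12}
$$

At a delivered stage, $FX_n^\circ F'=X_{n+1}$. At a missed stage, use $A=F+GD$, $X_n\preceq cX_n^\circ$ and $DX_nD'\preceq c\,\mathrm{Id}$ to obtain
$$
X_{n+1}\preceq2FX_nF'+2GDX_nD'G'+GG'\preceq c\,(FX_n^\circ F'+GG').
$$
Together with (12), this gives
$$
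U(X_{n+1})\le U(X_n)+q\log(1/\gamma)+U(GG')+c.
$$
Sum over all stages, using $U(X_0)=0$ and $U(X_N)\ge0$:
$$
\mathcal I(S)\le Nq\log(1/\gamma)+|S|\big(U(GG')+c\big).
$$
Choose $\gamma=e^{-|S|/N}$, so that $1-\gamma\ge|S|/(2N)$, and apply (9).

(c) After a miss, $X_n\succeq GG'$ by (6). Apply (7). $\blacksquare$

### C. When a Finite Price Deters

The first theorem needs no condition on the sign of $\varphi$ or on the observation price.

**Theorem 1.** *Consider the game of Section II with any $o^d\ge0$.*

*(a) If there is no spectral zero and $o^a>c(1+\Lambda)$, the attacker never jams in a subgame perfect equilibrium, whatever the horizon. In particular, $o^*<\infty$.*

*(b) With or without spectral zeros, $\Gamma(o^a)\le c\,e^{-o^a/c}$.*

*Proof.* We first show that for disjoint $S$ and $J$,
$$
|\mathcal L(S\cup J)-\mathcal L(S)|\le c\,(\mathcal I(J)+|J|). \tag{13}
$$
Choose state coordinates in which $\|A\|<1$. Mark quantities belonging to $S\cup J$ with a tilde, and put $\Delta_n=\tilde P_n-P_n\succeq0$ and $\Delta_{-1}=0$. Then $\tilde X_n-X_n=A\Delta_{n-1}A'$.

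For $n\in S$, we have $\Delta_n=A\Delta_{n-1}A'$. For $n\in J$, we have $\operatorname{Tr}\Delta_n\le c$. For any other $n$, let $K_n$ be the Kalman gain under $S$, which is bounded. Using it as a suboptimal gain under $S\cup J$ gives
$$
\Delta_n\preceq(\mathrm{Id}-K_nD)A\Delta_{n-1}A'(\mathrm{Id}-K_nD)'.
$$
Fix $\theta\in(\|A\|^2,1)$. In all three cases,
$$
\operatorname{Tr}\Delta_n\le\theta\operatorname{Tr}\Delta_{n-1}+c\,r_n,
$$
where $r_n=0$ on $S$, $r_n=1$ on $J$, and $r_n=\operatorname{Tr}D(\tilde X_n-X_n)D'$ elsewhere. Hence $\sum_n\operatorname{Tr}\Delta_n\le c\sum_nr_n$.

For $n\notin S\cup J$, concavity of $\log\det$ and boundedness of $\tilde X_n$ give
$$
r_n\le c\big[\log\det(\mathrm{Id}+D\tilde X_nD')-\log\det(\mathrm{Id}+DX_nD')\big].
$$
These brackets sum to at most $\mathcal I(S\cup J)-\mathcal I(S)+c|J|$. Proposition 3(a) now yields (13).

(a) By (13), one extra miss changes the loss of any pattern by at most $c(1+\Lambda)$. Proceed by backward induction. If the attacker never jams after stage $n$, the continuation value is a minimum over the defender's future schedules. Jamming at stage $n$ changes the payoff of each such schedule by at most $c(1+\Lambda)-o^a<0$. It therefore strictly lowers the minimum, and the attacker does not jam.

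(b) Let the defender follow an optimal jam-free schedule regardless of the attacker's actions. Suppose a nonempty set $J$ of requests is jammed. By (13) and Proposition 3(b), the payoff is at most
$$
V_N(\infty)+|J|\big(c\log(N/|J|)+c-o^a\big).
$$
The claim follows from the identity
$$
\max_{x>0}\ x\big(a\log(1/x)-b\big)=a\,e^{-1-b/a},\qquad a>0. \tag{14}
$$
$\blacksquare$

### D. When No Price Deters

In this subsection, suppose that there is a spectral zero at $\sigma=0$ and that $\kappa_->0$. Fix $0<\delta<\kappa_-$, and let $\sigma$ be small enough for Proposition 2.

A nonempty pattern $S$ leaves at most $2|S|$ maximal intervals of delivered stages. Summing Proposition 2 over them, and adding the bounded losses of the missed stages, gives
$$
\mathcal L(S)\le(\kappa_++\delta)\,\mathcal I(S)+c|S|. \tag{15}
$$
If $I$ consists of $\ell$ delivered stages immediately following a miss, Propositions 2 and 3(c) give
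$$
\mathcal L_I(S)\ge b(\ell):=(\kappa_--\delta)\Lambda(\ell)-c. \tag{16}
$$

We begin with an attacker who may jam a fraction $\varepsilon$ of the stages. Put
$$
\mathcal D(\varepsilon)=\limsup_{N\to\infty}\frac1N\max_{|S|\le\varepsilon N}\mathcal L(S).
$$

**Theorem 2.** *Suppose there is a spectral zero and $\kappa_->0$. As $\varepsilon\downarrow0$,*
$$
(\nu\kappa_--o(1))\,\varepsilon\log\tfrac1\varepsilon\ \le\ \mathcal D(\varepsilon)\ \le\ (\nu\kappa_++o(1))\,\varepsilon\log\tfrac1\varepsilon.
$$
*Periodic jamming achieves the lower bound. Both bounds also hold for the expected long-run loss under independent misses of probability $\varepsilon$. A single block of $\lfloor\varepsilon N\rfloor$ jams causes a long-run loss of only $O(\varepsilon)$.*

*Proof.* If $|S|=xN>0$, then (15) and Proposition 3(b) give
$$
\mathcal L(S)/N\le x\big(\nu(\kappa_++\delta)\log(1/x)+c\big). \tag{17}
$$
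The right side is increasing for small $x$, which gives the upper bound. It is also concave, so Jensen's inequality covers independent misses.

For the lower bound, jam every $(\ell+1)$th stage, where $\ell+1=\lceil1/\varepsilon\rceil$. By (16), the long-run loss is at least $(b(\ell)-c)/(\ell+1)$. Apply (10).

For independent misses, take $\ell=\lfloor1/(\varepsilon\log(1/\varepsilon))\rfloor$. A miss is followed by at least $\ell$ deliveries with probability $(1-\varepsilon)^\ell\to1$. That miss and its run of deliveries then contribute at least $b(\ell)-c$. Any other miss and its run contribute at least $-c$. Again apply (10). In each case, finally let $\delta\downarrow0$.

By Proposition 1, a single block has total loss $O(\varepsilon N+\log N)$. $\blacksquare$

In the game, the defender may respond by skipping observations. We consider the regime in which observations are worth their price.

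**Assumption 1.** There are $\eta>0$ and $c_0\ge0$ such that $\mathcal L_I(S)\ge(o^d+\eta)|S\cap I|-c_0$ for all $N$, $S$ and intervals $I$.

**Remark 2.** By (6), Assumption 1 holds uniformly for small $\sigma$ whenever $\varphi\succeq0$ and $o^d<\operatorname{Tr}\varphi KK'$.

If also $\kappa_->0$, it holds for all nearby symmetric weights, including indefinite ones. To see this, apply Proposition 2 to the runs of deliveries in $I$, with the weights $\varphi$ and $\mathrm{Id}$. This gives
$$
\sum_{n\in I}\operatorname{Tr}(P_n-\bar P)\le c\,(\mathcal L_I(S)+|S\cap I|+1)\le c\,(\mathcal L_I(S)+1).
$$
A perturbation of $\varphi$ of norm $\beta$ therefore changes $\mathcal L_I(S)$ by at most $c\beta(\mathcal L_I(S)+1)$.

**Theorem 3.** *Suppose there is a spectral zero, $\kappa_->0$, and Assumption 1 holds. Then $\Gamma(o^a)>0$ for every finite $o^a$, so $o^*=\infty$. As $o^a\to\infty$,*
$$
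\exp\Big(-\frac{(1+o(1))\,o^a}{\nu\kappa_-}\Big)\ \le\ \Gamma(o^a)\ \le\ \exp\Big(-\frac{(1-o(1))\,o^a}{\nu\kappa_+}\Big).
$$

*Proof.* Assumption 1 and the option of always observing give $-c_0\le V_N(\infty)\le0$. By always requesting, the defender also ensures that
$$
V_N(o^a)\le\max_S\big[\mathcal L(S)-o^a|S|\big]. \tag{18}
$$
Equations (17) and (14) now give the upper bound, after letting $\delta\downarrow0$.

For the lower bound, choose $\ell\ge1$ with $b(\ell)\ge o^a+c_0$. This is possible because $\Lambda=\infty$. Let the attacker jam a request exactly when the preceding $\ell$ stages were all delivered, and let the defender play arbitrarily.

No run of deliveries is longer than $\ell$, so $|S|\ge\lfloor N/(\ell+1)\rfloor$. Every jam is preceded by a run of exactly $\ell$ deliveries. These runs are disjoint, and all but at most one immediately follow a miss. Let $k\ge|S^a|-1$ be the number that do.

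Removing those $k$ runs leaves at most $k+1$ intervals, which together contain $S$. Apply (16) to the runs and Assumption 1 to the remaining intervals:
$$
\mathcal L(S)\ge k\,b(\ell)+(o^d+\eta)|S|-(k+1)c_0\ge k\,o^a+(o^d+\eta)|S|-c_0.
$$
The payoff (5) is therefore at least $\eta|S|-o^a-c_0$. Hence
$$
\Gamma(o^a)\ge\frac\eta{\ell+1}>0. \tag{19}
$$
By (10), we can choose $\ell$ with $\log\ell\le(1+o(1))\,o^a/(\nu(\kappa_--\delta))$. Let $\delta\downarrow0$. $\blacksquare$

A spectral zero requires singular sensor noise. The last theorem shows how the effect persists for accurate sensors with nonsingular noise. Write $o^*(\sigma)$ and $\Lambda_\sigma$ for the deterrence price and the quantity (8) with added noise $\sigma\,\mathrm{Id}$.

**Theorem 4.** *Suppose there is a spectral zero at $\sigma=0$, $\kappa_->0$, and Assumption 1 holds with the same constants for all small $\sigma$. Then $o^*(\sigma)<\infty$ for $\sigma>0$. As $\sigma\downarrow0$, we have $\Lambda_\sigma\to\infty$ and*
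$$
(\kappa_--o(1))\,\Lambda_\sigma\ \le\ o^*(\sigma)\ \le\ (\kappa_++o(1))\,\Lambda_\sigma.
$$
*For a single output whose only spectral zeros are $\pm\omega_0$, of order $2d$,*
$$
o^*(\sigma)\sim\Big(1-\frac1{2d}\Big)\kappa\log\frac1\sigma.
$$

*Proof.* Finiteness follows from Theorem 1. For each fixed $\ell$, continuity gives $\Lambda_\sigma\ge\Lambda_\sigma(\ell)\to\Lambda_0(\ell)$. Since $\Lambda_0(\ell)$ is unbounded in $\ell$, we get $\Lambda_\sigma\to\infty$.

If $o^a\ge(\kappa_++\delta)\Lambda_\sigma+c$, then (15), (18) and Proposition 3(a) give $V_N(o^a)\le0$. As $V_N(\infty)\ge-c_0$, it follows that $\Gamma(o^a)=0$.

If $o^a+c_0<(\kappa_--\delta)\Lambda_\sigma-c$, some finite $\ell$ satisfies $b(\ell)\ge o^a+c_0$. The proof of (19) then applies unchanged and gives $\Gamma(o^a)>0$. Let $\sigma\downarrow0$ and then $\delta\downarrow0$.

For a single output, $\int(f+\sigma)^{-1}d\omega\asymp\sigma^{-1+1/(2d)}$ in the original units, while $\Sigma_{\rm pred}$ has a positive limit. Thus $\Lambda_\sigma=(1-\frac1{2d})\log(1/\sigma)+O(1)$. Remark 1 completes the proof. $\blacksquare$

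**Remark 3.** In Theorem 4, the jammer is hardest to deter when each sample can almost be reconstructed from all the others. The reconstruction needs a long stretch of future samples, and the defender pays for the error while waiting.

**Remark 4.** The two layers enter the rates separately. The quantities $\nu$ and $\Lambda_\sigma$ depend only on the measurement process, and the physical attack enters through $\kappa_\pm$.

If $\kappa_+<0$, Propositions 2 and 3(c) show that one miss followed by $\ell$ deliveries has loss tending to $-\infty$. The defender then prefers rare periodic skips to full observation, even when observations are free. In the setting of Remark 1, Assumption 1 thus forces $\kappa\ge0$. Requiring $\kappa>0$ excludes only the boundary case.

## IV. Numerical Study

A differencing sensor gives a closed-form example. Let $w_n$ have unit variance, and take
$$
x^1_{n+1}=w_n,\qquad x^2_{n+1}=x^1_n+u^d_n+u^a_n,\qquad \tilde y_n=x^1_n-x^2_n,
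$$
with $Q=\operatorname{diag}(0,1)$, $R^d=1$, $R^a=r>1$ and $o^d=0$. Equation (3) is solved by
$$
L=\operatorname{diag}(1-\kappa,1),\qquad\varphi=\operatorname{diag}(\kappa,0),\qquad\kappa=\frac{r-1}{2r-1}.
$$
Here $f(\omega)=2-2\cos\omega$, so $d=\nu=1$. Moreover $\bar P=0$, and (11) equals $\kappa$.

After a miss at stage $s$ and $t$ deliveries, the players know the differences among $x^1_s,\dots,x^1_{s+t}$. They have learned nothing about the mean of these variables, whose variance is $1/(t+1)$. One miss followed by $m-1$ deliveries therefore costs exactly $\kappa H_m$, where $H_m$ is the $m$th harmonic number. The same splitting at erasures is used for two-tap channels in [14].

Since $\varphi\succeq0$ and $o^d=0$, skipping cannot help the defender against a fixed jamming schedule. Hence
$$
\Gamma(o^a)=\max_{m\ge1}\frac{\kappa H_m-o^a}m\sim\kappa\,e^{\gamma_E-1-o^a/\kappa},
$$
where $\gamma_E$ is Euler's constant. The table evaluates these formulas.

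| $o^a/\kappa$ | Optimal period $m$ | $\Gamma/\kappa$ | Asymptotic formula |
|---|---|---|---|
| 1 | 3 | 0.278 | 0.241 |
| 2 | 10 | 0.0929 | 0.0887 |
| 3 | 30 | 0.0332 | 0.0326 |
| 4 | 82 | 0.0121 | 0.0120 |
| 5 | 226 | 0.00442 | 0.00441 |

A permanent blackout costs the defender only $\kappa$ per stage, so it is unprofitable once $o^a>\kappa$. Periodic jamming remains profitable at every price, even though $A^2=0$. As physical attacks become cheaper, $\kappa$ falls and the jamming period grows.

## V. Conclusions

For stable plants with nonsingular innovations, we have shown that a finite price deters the jammer whenever the measurement spectrum has no zero. With a zero, no price suffices if observations are worth their price and errors in the zero directions hurt the defender. For one zero frequency with a one-dimensional kernel, we found the exact leading rates of the worst loss and of the attacker's gain. When observations remain uniformly worth their price, we also found the exact growth of the deterrence price as the sensor noise vanishes.

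Two cases remain open. When $\kappa_-<\kappa_+$, our bounds do not identify the leading constant. When there is a spectral zero and Assumption 1 fails, Theorem 1 gives exponential decay of the gain but does not decide whether it reaches zero.
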